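# Transport and the curse of dimensionality in zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle methods search for mixed Nash equilibria by moving and reweighting finitely many pure strategies. Domingo-Enrich et al. (2020) observed, on polynomial games on spheres, that moving the particles removes the curse of dimensionality suffered by mirror descent. They left the explanation open. We prove that on their random nonconvex benchmark, unmodified Wasserstein-Fisher-Rao descent-ascent reaches any fixed relative accuracy with two particles per player, in a time that stays bounded as the dimension $d$ grows. This fails in the worst case. We construct games whose best responses are eigenvector problems, and on which the method needs $e^{\Omega(d)}$ particles for every reweighting rule, learning-rate schedule and horizon. The obstruction is that all particles share one learning rate. If each particle draws its own rate from a Cauchy law, then $\tilde O(d/\varepsilon^4)$ particles find an $\varepsilon$-equilibrium of every game of this class.

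## 1 Introduction

A continuous zero-sum game on compact strategy sets always has a mixed Nash equilibrium (MNE). One can approximate it by fixing a set of pure strategies and running mirror descent on their weights, but this set must in general be exponentially large in the dimension. Particle methods try to avoid this cost by also moving the strategies along gradients.

Domingo-Enrich, Jelassi, Mensch, Rotskoff and Bruna [1] proposed such a method, Wasserstein-Fisher-Rao descent-ascent (WFR-DA), with a transport rate $\gamma$ and a reweighting rate $\alpha$. In their experiments on polynomial games on spheres, it remains accurate in dimensions where mirror descent fails. Their theory does not explain this. It needs $\gamma\ll\alpha$ and a population that covers the strategy space, and transport enters it only as an error term. They single out the benefit of transport as an open question.

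We answer this question for the class containing their polynomial benchmarks: games on spheres of degree at most two in each player.

**Contributions.** All our results concern finitely many interacting particles, started uniformly at random.

- **Transport removes the curse on the random benchmark of [1].** For any $\alpha\ge0$ and $\gamma>0$, two particles per player reach relative error $O((\gamma T)^{-1/8})$ at time $T$ in high dimension. Without transport, $e^{o(d)}$ particles leave a constant relative error (Theorem 1).
- **It does not remove the curse in the worst case.** There are games without spurious local best responses on which no mixture of the points ever visited by $e^{cd}$ particles is an approximate MNE (Theorem 2).
- **Individual learning rates remove it for the whole class.** With independent Cauchy rates, $\tilde O(d/\varepsilon^4)$ particles solve every even game of degree two, in time $\tilde O(\varepsilon^{-1}\log d)$ (Theorem 3). An explicit lifting covers games with odd terms (Proposition 1).

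## 2 Related work

**Particle dynamics for mixed equilibria.** Mirror descent on measures was studied in [2]. The global analysis of WFR-DA in [1] adapts the perturbative argument of Chizat [3]. Wang and Chizat proved local exponential convergence of a proximal version [4], and showed that moving the particles can improve local rates [5]. For Langevin dynamics, global convergence is known under timescale separation [6, 7] or time averaging of the gradients [8]. The available global bounds rely on covering the strategy space or on low-temperature mixing, and are in general exponential in $d$.

Mourrat and Pillaud-Vivien [9] showed that Langevin descent-ascent can stay near a limit cycle forever. Theorem 2 also uses a stable cycle. Here the cycle must be reached from the uniform initialization and must survive arbitrary reweighting, although every best-response problem is an eigenvector problem.

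**Random quadratic landscapes.** The reduction of high-dimensional dynamics on a sphere to a linear equation with one scalar multiplier is classical for spherical spin glasses [10, 11]. Antisymmetrically coupled spherical models appear in [12]. We use this reduction for Theorem 1, and add a Lyapunov function that controls the distance to a mixed equilibrium.

**Semidefinite games and Oja's algorithm.** Games of degree two are semidefinite programs, so they can be solved in polynomial time by matrix methods (see e.g. [13]). Our question is whether the particle dynamics solve them.

In an even game, each particle follows Oja's flow. Oja's algorithm with a fixed step size can have linear regret against a prescribed sequence of matrices [14]. Buzaglo, Garber, Hazan and Shamir [15] recently proved nearly optimal regret against oblivious sequences when the step size is random and heavy-tailed, using complex step sizes in the analysis. Theorem 3 uses this idea, and Lemmas 6 and 7 below are a continuous-time form of it. Complex interpolation of matrix products also underlies [16]. In a game, however, the opponent reacts to the particles, and an adaptive opponent defeats a single Oja iterate [17, §3.3]. The additional step in Theorem 3 is a bound for a finite population that is uniform over all opponents.

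## 3 Problem setup and particle dynamics

**Notation.** Both players choose points of the unit sphere $\mathcal S^{d-1}$, $d\ge2$, and $\nabla$ is the gradient on the sphere. The letters $C,c$ denote positive universal constants. A density matrix is a real positive semidefinite matrix of trace one.

### 3.1 Quadratic games on spheres

Player $x$ minimizes a loss $\ell(x,y)$ and player $y$ maximizes it. We extend $\ell$ bilinearly to probability measures, and measure accuracy by the Nikaido-Isoda error
$$\mathrm{NI}(\mu_x,\mu_y)=\sup_y\ell(\mu_x,y)-\inf_x\ell(x,\mu_y).$$

**Definition 1.** A game is *quadratic* if $\ell$ is a polynomial of degree at most two in $x$ and at most two in $y$. It is *even* if also $\ell(-x,y)=\ell(x,-y)=\ell(x,y)$.

In an even quadratic game, $\ell(x,\mu_y)=x^\top Ax$ on the sphere, for a symmetric matrix $A$ that depends on $\mu_y$. Every local best response is therefore global.

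The nonconvex benchmark of [1, §5.1] is the quadratic game
$$\ell_a(x,y)=x^\top A_0x+x^\top A_1y+y^\top A_2y+y^\top A_3(x^2)+a_0^\top x+a_1^\top y, \tag{1}$$
where all coefficients are independent $\mathcal N(0,1)$ variables and $x^2$ is the componentwise square. Its range has order $\sqrt d$.

### 3.2 Training dynamics

Each player has $n$ particles, with independent uniform initial positions and initial weights $1/n$. Let $\mu_{x,t}=\sum_iw^i_{x,t}\delta_{x^i_t}$, and define $\mu_{y,t}$ likewise. Given rates $\gamma_x^i,\gamma_y^i\ge0$ and $\alpha\ge0$, the dynamics are
$$\begin{aligned}\dot x^i&=-\gamma_x^i\nabla_x\ell(x^i,\mu_y),&\dot w_x^i&=-\alpha w_x^i\big(\ell(x^i,\mu_y)-\ell(\mu_x,\mu_y)\big),\\ \dot y^i&=\gamma_y^i\nabla_y\ell(\mu_x,y^i),&\dot w_y^i&=\alpha w_y^i\big(\ell(\mu_x,y^i)-\ell(\mu_x,\mu_y)\big).\end{aligned}\tag{2}$$
WFR-DA is the case in which all rates equal $\gamma$. Mirror descent is the case $\gamma=0$. We write $\mathrm{NI}_T$ for the error of the time averages $\frac1T\int_0^T\mu_{x,t}\,dt$ and $\frac1T\int_0^T\mu_{y,t}\,dt$.

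The lower bound applies to a larger family of methods.

**Definition 2.** A *common-rate flow* is a solution of the position equations in (2) in which all rates equal one locally bounded measurable function $\gamma(t)\ge0$, and the weights are arbitrary measurable probability vectors. The rate and the weights may depend on the game and on all initial positions.

## 4 Convergence analysis

### 4.1 The benefit of transport on random games

**Theorem 1.** *Let $\ell=\ell_a/\sqrt d$, and let $n=n(d)\ge2$ satisfy $\log n=o(d)$.*

*(i) Fix $\alpha\ge0$, $\gamma>0$ and $T\ge1/\gamma$. With probability tending to one as $d\to\infty$, WFR-DA satisfies*
$$\mathrm{NI}_T\le C(\gamma T)^{-1/8}.$$

*(ii) With probability tending to one, every pair of mixtures of the initial particles has $\mathrm{NI}\ge2$. In particular, this holds for mirror descent at all times.*

The proof is in Appendix A. The bound improves with $\gamma$ and requires no relation between $\gamma$ and $\alpha$. In fact the weights remain asymptotically uniform, so the convergence is entirely due to transport.

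The differences between one player's particles perform a power iteration towards the bottom of the spectrum of that player's quadratic term. This prevents the Lagrange multiplier of the sphere from remaining, on average, in the range where the Lagrangian is nonconvex. Two particles are enough for this mechanism.

### 4.2 An exponential lower bound for a common learning rate

**Theorem 2.** *There are $c>0$ and an integer $d_0$ such that, for every multiple $d$ of $d_0$, some even quadratic game with $0\le\ell\le1$ has the following property. Let $n\le e^{cd}$. With probability at least $1-e^{-cd}$ over the initial positions, every common-rate flow satisfies*
$$\mathrm{NI}(\mu_x,\mu_y)\ge c$$
*for every $\mu_x$ and every $\mu_y$ carried by the visited set $\{y_t^i:i\le n,\ t\ge0\}$.*

The proof is in Appendix B. The theorem covers all values of $\alpha,\gamma,T$, last iterates, and every form of averaging. The exponential number of particles in the analysis of [1] is therefore necessary in the worst case.

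The game depends only on a tensor factor of $\mathbb R^d$ of fixed size. By concentration of measure, all initial particles look alike on this factor. A common rate keeps them alike forever, so reweighting has almost no effect. The population then follows a low-dimensional equation, which we design to have a stable periodic orbit away from equilibrium.

### 4.3 Convergence with individual learning rates

Let the rates in (2) be independent copies of $\gamma|Z|$, independent of the initial positions, where $Z$ is a standard Cauchy variable.

**Theorem 3.** *Let $\gamma T\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all even quadratic games with $0\le\ell\le1$ and all $\alpha\ge0$,*
$$\mathrm{NI}_T\le C\left[\frac{\log d\,\log(2\gamma T)}{\gamma T}+\Big(\frac{d\gamma T}{n}\Big)^{1/3}+\sqrt{\frac{\log(2/\delta)}{n}}\right].$$

The proof is in Appendix C. Error $\varepsilon$ is reached with $\gamma T=\tilde O(\varepsilon^{-1}\log d)$ and $n=\tilde O(d/\varepsilon^4)$. On the games of Theorem 2, individual rates thus reduce the number of particles from exponential to nearly linear.

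A guarantee that is simultaneous over all games needs $n\ge d$. Otherwise some unit vector $u$ is orthogonal to every $x_0^i$, and in the game $\ell=1-(u\cdot x)^2$ no particle moves.

Games with odd terms can be lifted to even ones before running the dynamics.

**Proposition 1.** *Every quadratic game on $\mathcal S^{d-1}$ with $|\ell|\le1$ has an explicit even quadratic lift on $\mathcal S^{2d+1}$, bounded by $20$ in absolute value. Every pair of mixed strategies of the lift yields a pair for $\ell$ whose error is no larger.*

The proof is in Appendix D. Degree two is a natural limit for worst-case guarantees, since minimizing a cubic form on the sphere is NP-hard [18].

## 5 Conclusions and future work

On the random game where it was first observed, transport does overcome the curse of dimensionality. On general quadratic games it does so if the particles move at different speeds, and it can fail completely if they do not.

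Our results are stated in continuous time. Theorem 1 takes $d\to\infty$ at a fixed horizon and uses the symmetry in law between the two players. We do not expect its exponent to be sharp. It remains open how much spread in the rates is necessary, and whether far fewer than $d$ particles suffice in (2) when the game is fixed before the initialization.

## A Proof of Theorem 1

### A.1 Preliminaries

For part (i), rescale time so that $\gamma=1$ and $T\ge1$. Write $\ell=\ell^\circ+r$, where
$$\ell^\circ=\tfrac12x^\top Sx-\tfrac12y^\top S'y+x^\top By+a\cdot x-b\cdot y,\qquad r=y^\top E(x^2),$$
$$(S,S',B,E,a,b)=d^{-1/2}\big(A_0+A_0^\top,\,-A_2-A_2^\top,\,A_1,\,A_3,\,a_0,\,-a_1\big).$$
The spectral measures of $S$ and $S'$ converge to the semicircle law on $[-2\sqrt2,2\sqrt2]$, and their extreme eigenvalues converge to the endpoints [19]. In this appendix, $o(1)$ denotes convergence to zero in probability, uniformly over $t\le T$ and over particle indices.

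Generate the initial positions by normalizing standard Gaussian vectors. Let $\mathcal G$ be the event that these vectors have norm at least $\sqrt d/2$, and that $S,S',B,E,a,b$ have operator or Euclidean norm at most $4$. Then $\mathbb P(\mathcal G^c)\le Cne^{-cd}\to0$.

Describe the state by the positions and the logarithms of the weights, and measure distances by the maximum over particles. On $\mathcal G$, the vector field (2) is bounded, and it is Lipschitz in the state and in the coefficients. The constants depend only on $\alpha$. Here we use $\sum_i|w^i-\tilde w^i|\le2\max_i|\log(w^i/\tilde w^i)|$ for probability vectors. Likewise, $\mathrm{NI}_T$ is Lipschitz in the trajectory, uniformly in $d$ and $n$.

### A.2 Reduction to a flow on a single sphere

**Lemma 1.** *The values of $\mathrm{NI}_T$ for the games $\ell$ and $\ell^\circ$, each under its own flow, differ by $o(1)$.*

*Proof.* Consider the flow of $\ell^\circ$, which is independent of $E$. By orthogonal invariance, each $x_t^i$ is uniform on the sphere. Each $E^\top y_t^i$ has law $\mathcal N(0,I/d)$. A union bound over particles, coordinates and a fixed fine time grid gives
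$$|x_t^i|_\infty=o(1),\qquad|E^\top y_t^i|_\infty=o(1).$$
For all unit vectors $x,y$,
$$|r(x,y^i)|+|\nabla_xr(x,y^i)|\le3|E^\top y^i|_\infty,\qquad|r(x^i,y)|+|\nabla_yr(x^i,y)|\le2\|E\|\,|x^i|_\infty.$$
Along this trajectory, $r$ therefore changes both the error and the vector field by $o(1)$. Grönwall's inequality concludes. ∎

From now on we use the flow of $\ell^\circ$. If $m_x,m_y$ are the means of $\mu_x,\mu_y$, it reads
$$\dot x^i=-(Sx^i+Bm_y+a)-\lambda^ix^i,\qquad\dot y^i=-(S'y^i-B^\top m_x+b)-\kappa^iy^i,$$
where the scalars $\lambda^i,\kappa^i$ keep the particles on the sphere.

**Lemma 2.** *We have $\lambda^i-\kappa^j=o(1)$, $nw_x^i=1+o(1)$ and $nw_y^i=1+o(1)$.*

*Proof.* Fix $t$, and let $f$ be one of
$$\lambda^i-\kappa^j,\qquad\ell^\circ(x^i,\mu_y)-\ell^\circ(x^j,\mu_y),\qquad\ell^\circ(\mu_x,y^i)-\ell^\circ(\mu_x,y^j).$$
The law of the system is invariant under permutations of either player's particles. It is also invariant under the exchange of players, which maps $(S,S',B,a,b)$ to $(S',S,-B^\top,b,a)$. Hence $f$ and $-f$ have the same law.

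By Grönwall's inequality, $f$ is a $(C_{\alpha,T}/\sqrt d)$-Lipschitz function of the underlying standard Gaussian variables on $\mathcal G$. Extend it to the whole space with the same constant. The extension takes each sign (weakly) with probability at least $\frac12-\mathbb P(\mathcal G^c)$. By Gaussian concentration, its median is $O_{\alpha,T}(d^{-1/2})$, and for fixed $\eta>0$ and large $d$,
$$\mathbb P(\mathcal G\cap\{|f|>\eta\})\le2e^{-c_{\alpha,T}\eta^2d}.$$
A union bound over $i,j$ and a time grid gives $f=o(1)$. Integrating the equations for the logarithms of the weights gives the remaining claims. ∎

Collect the positions in $z=(x^1,\dots,x^n,y^1,\dots,y^n)$, with the norm $|z|^2=\frac1n\sum_i(|x^i|^2+|y^i|^2)$. Thus $|z|^2=2$. Define:

- $\Pi$, the orthogonal projector that replaces each $x^i$ and $y^i$ by the unweighted means $\bar x$ and $\bar y$;
- $D\succeq0$, the operator $\operatorname{diag}(S,\dots,S,S',\dots,S')$ minus its least eigenvalue;
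- $Kz=(B\bar y,\dots,B\bar y,-B^\top\bar x,\dots,-B^\top\bar x)$ and $h=(a,\dots,a,b,\dots,b)$.

Then $K$ is skew, $K=\Pi K\Pi$, $h=\Pi h$, and $D$ commutes with $\Pi$. By Lemma 2 and Grönwall's inequality, the positions are within $o(1)$, in this norm, of the solution of
$$\dot z=-(D+K)z-h-\lambda z \tag{3}$$
with the same initial condition, where the single scalar $\lambda(t)$ keeps $|z|^2=2$. Below, $z$ denotes this solution.

### A.3 A Lyapunov function

Let $\mathcal B$ be the ball of radius $\sqrt2$ in the range of $\Pi$. Apply Brouwer's theorem to the map $v\mapsto\operatorname{Proj}_{\mathcal B}(v-(D+K)v-h)$. This gives $z^*\in\mathcal B$ and $\lambda^*\ge0$ such that, with $H=D+\lambda^*I$,
$$(H+K)z^*+h=0,\qquad\lambda^*(2-|z^*|^2)=0. \tag{4}$$
Taking the inner product with $z^*$ shows that $\lambda^*\le|h|/\sqrt2$. Hence $\|H\|\le C$ on $\mathcal G$.

Set $e=z-z^*$ and $Q=\langle e,He\rangle$. After shifting $\lambda$ by $\lambda^*$, equation (3) becomes
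$$\dot e=-(H+K)e-\lambda z. \tag{5}$$
We write $[\,\cdot\,]$ for the time average over $[0,T]$.

**Lemma 3.** *With probability tending to one, $[Q]\le CT^{-1/4}$ and $|K[e]|\le CT^{-1/8}$.*

*Proof.* Let
$$W=\langle z,e\rangle=\tfrac12|e|^2+\tfrac12(2-|z^*|^2)\in[0,4].$$
Equations (4) and (5) give
$$\dot W=-Q-\lambda W,\qquad2\lambda^*W=\lambda^*|e|^2\le Q.$$
The multiplier $\lambda$ has no definite sign. We cancel it using the differences between particles. Let $P=\mathbf 1_{[0,1/T]}(D)(I-\Pi)$ and $\rho=|Pz|\le\sqrt2$. Since $PK=0$ and $Pz^*=0$, we have $P\dot z=-(H+\lambda)Pz$. Thus $\dot\rho\ge-(T^{-1}+\lambda^*+\lambda)\rho$, and
$$\frac d{dt}\frac W\rho\le\frac{-Q+(T^{-1}+\lambda^*)W}{\rho}\le\frac1T\frac W\rho-\frac Q{2\sqrt2}.$$
Multiplying by $\exp(-t/T)$ and integrating yields $\int_0^TQ\,dt\le C/\rho(0)$.

Let $\sigma$ be the semicircle law translated to $[0,4\sqrt2]$. The initial positions are independent of $D$. Writing the empirical variance as an average over pairs of particles, and using concentration on the sphere, we obtain
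$$\rho(0)^2=2(1-1/n)\,\sigma([0,1/T])+o(1)\ge cT^{-3/2}+o(1).$$
This proves the first bound.

For the second, take the inner product of (5) with $z$. Skewness of $K$ and (4) give
$$2\lambda=-\langle z,He\rangle+\langle Kz^*,e\rangle=-\langle z+z^*,He\rangle-\langle h,e\rangle.$$
We have $|He|\le C\sqrt Q$. By Cauchy-Schwarz,
$$\langle h,e\rangle^2\le\langle h,(D+T^{-1})^{-1}h\rangle\,(Q+|e|^2/T).$$
Since $h$ is independent of $D$, the first factor converges in probability to $2\int(s+T^{-1})^{-1}d\sigma(s)$. This is at most $2\int s^{-1}d\sigma(s)<\infty$. Hence $|\lambda|\le C\sqrt{Q+1/T}$. Averaging (5) over time now gives
$$|K[e]|\le C/T+C\sqrt{[Q]+1/T}\le CT^{-1/8}.\qquad∎$$

### A.4 Bounds on the Nikaido-Isoda error

Write $z^*=(x^*,\dots,x^*,y^*,\dots,y^*)$, and let $H_x\succeq0$ be the block of $H$ acting on each $x^i$. By (4), for any $\mu_y$ with mean $m_y$ and any unit vector $x$,
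$$\ell^\circ(x,\mu_y)=\tfrac12(x-x^*)^\top H_x(x-x^*)+x^\top B(m_y-y^*)+\text{const}.$$
It follows that
$$\ell^\circ(\mu_x,\mu_y)-\inf_x\ell^\circ(x,\mu_y)\le\tfrac12\int(x-x^*)^\top H_x(x-x^*)\,d\mu_x+2|B(m_y-y^*)|.$$
Add the analogous bound for $y$, and apply both to the time averages:
$$\mathrm{NI}_T\le\tfrac12[Q]+2\sqrt2\,|K[e]|+o(1).$$
Lemmas 1 and 3 give part (i).

For part (ii), let $u,u'$ be unit eigenvectors of $S,S'$ for their least eigenvalues. Let $\nu_x,\nu_y$ be uniform on $\{\pm u\}$ and $\{\pm u'\}$. At the initial positions, the quantities $x^\top Sx$, $a\cdot x$, $y^\top S'y$, $b\cdot y$ and $y^\top E(u^2)$ are conditionally centered Gaussians of variance at most $4/d$. By a union bound they are all $o(1)$. Uniformly over mixtures of initial positions,
$$\mathrm{NI}(\mu_x,\mu_y)\ge\ell(\mu_x,\nu_y)-\ell(\nu_x,\mu_y)=-\tfrac12\lambda_{\min}(S')-\tfrac12\lambda_{\min}(S)+o(1)=2\sqrt2+o(1).\qquad∎$$

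## B Proof of Theorem 2

In this appendix we specify the payoff that $x$ maximizes and $y$ minimizes. The loss is its negative, rescaled at the end.

### B.1 A stable periodic orbit

Give $x,y\in\mathcal S^2$ colatitudes $\theta,\theta'$ and longitudes $\varphi,\varphi'$, and let $\psi=\varphi-\varphi'$. Define
$$\begin{aligned}G=\tfrac{25}4\big[&\sin^2\theta\sin^2\theta'\,(14-3\cos2\psi+14\sin2\psi)\\&+\sin2\theta\sin2\theta'\,(\cos\psi+\sin\psi)-\sin^2\theta-10\sin^2\theta'\big].\end{aligned}$$
With $\xi=x_1+ix_2$ and $\zeta=y_1+iy_2$, we have
$$\sin^2\theta=|\xi|^2,\qquad\sin^2\theta\sin^2\theta'e^{2i\psi}=(\xi\bar\zeta)^2,\qquad\sin2\theta\sin2\theta'e^{i\psi}=4x_3y_3\xi\bar\zeta.$$
So $G$ is an even quadratic game. It extends from $(xx^\top,yy^\top)$ to a bilinear function of $3\times3$ density matrices, which we write as
$$G(X,Y)=\operatorname{tr}(X\mathcal A(Y))=-\operatorname{tr}(Y\mathcal A'(X)).$$
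Let $s(X)=X_{11}+X_{22}$. If $X$ or $Y$ is invariant under rotations about the third axis, the terms depending on $\psi$ average out, and
$$G(X,Y)=\tfrac{25}4\big(14s(X)s(Y)-s(X)-10s(Y)\big). \tag{6}$$

Gradient ascent on $x^\top Ax$ moves $X=xx^\top$ with velocity
$$\Phi(A,X)=2\big(AX+XA-2\operatorname{tr}(AX)X\big).$$
Consider the following system, which preserves pairs of density matrices:
$$\dot X=\Phi(\mathcal A(Y),X),\qquad\dot Y=\tfrac14\Phi(\mathcal A'(X),Y). \tag{7}$$
Let $X_*,Y_*$ be the projectors onto $(2,0,1)/\sqrt5$ and $(1,0,2)/\sqrt5$. Let $\Gamma$ be the orbit of this pair under simultaneous rotations about the third axis. On $\Gamma$ we have $s(Y)=1/5$.

**Lemma 4.** *$\Gamma$ is an asymptotically stable periodic orbit of (7).*

*Proof.* On matrices of rank one, (7) reads
$$\dot\theta=G_\theta,\qquad\dot\varphi=\frac{G_\psi}{\sin^2\theta},\qquad\dot\theta'=-\frac{G_{\theta'}}4,\qquad\dot\varphi'=\frac{G_\psi}{4\sin^2\theta'}.$$
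At $\tan\theta=2$, $\tan\theta'=1/2$, $\psi=0$, the first and second derivatives of $G$ in $(\theta,\theta',\psi)$ are
$$(0,0,32)\qquad\text{and}\qquad\begin{pmatrix}-25&35&22\\35&-25&118\\22&118&8\end{pmatrix}.$$
Thus $\dot\theta=\dot\theta'=0$ and $\dot\varphi=\dot\varphi'=40$, so $\Gamma$ is periodic. We pass to the frame rotating at speed $40$, in which $\Gamma$ consists of equilibria.

*Perturbations of rank one.* The Jacobian has the eigenvalue $0$ along $\Gamma$. Its three other eigenvalues are those of the linearization in $(\theta,\theta',\psi)$, namely
$$\begin{pmatrix}-25&35&22\\-35/4&25/4&-59/2\\-40&160&0\end{pmatrix}.$$
The characteristic polynomial is $\lambda^3+\frac{75}4\lambda^2+5750\lambda+102000$. Its coefficients are positive and $\frac{75}4\cdot5750>102000$. By the Routh-Hurwitz criterion, its roots have negative real parts.

*Perturbations that raise the rank.* In an orthonormal basis whose first vector spans the range of $X_*$, use the coordinates $(u,V)$ defined by
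$$X\propto\begin{pmatrix}1&u^\top\\u&uu^\top+V\end{pmatrix}.$$
In the rotating frame, $\dot X=\Theta X+X\Theta^\top+(\text{scalar})X$, for a matrix $\Theta$ depending on $Y$. Differentiating the Schur complement gives
$$\dot V=LV+VL^\top,\qquad L=\Theta_{22}-u\Theta_{12}-(\Theta_{11}+\Theta_{12}u)I.$$
On $V=0$ we have $\dot u=\Theta_{21}+\Theta_{22}u-(\Theta_{11}+\Theta_{12}u)u$. So at the equilibrium, $L$ is the linearization of the motion of $x$ with $y$ held fixed in the rotating frame. The same applies to the other player. In the coordinates $(\theta,\varphi)$ and $(\theta',\varphi')$, these linearizations are
$$L_x=\begin{pmatrix}-25&22\\-25/2&10\end{pmatrix},\qquad L_y=\begin{pmatrix}25/4&59/2\\-25/2&-10\end{pmatrix}.$$
Their traces are $-15$ and $-15/4$, and their determinants are $25$ and $1225/4$. Their eigenvalues therefore have negative real parts, as do those of the maps $V\mapsto LV+VL^\top$.

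The full Jacobian is block triangular. Apart from a simple zero, all its eigenvalues have negative real parts. They are the Floquet exponents of $\Gamma$, which is therefore asymptotically stable [21, Ch. IX]. ∎

**Lemma 5.** *Let $F$ be the vector field of (7), and let $U$ be a neighborhood of $\Gamma$. There is $\eta>0$ such that an absolutely continuous path $p$ of pairs of density matrices stays in $U$ whenever*
$$\operatorname{dist}(p_0,\Gamma)\le\eta\qquad\text{and}\qquad\sup_t\int_t^{t+1}|\dot p-F(p)|\le\eta.$$

*Proof.* Suppose $U$ contains the closed $2\epsilon$-neighborhood of $\Gamma$. By Lemma 4, there are $r\le\epsilon$ and $T_1$ such that exact solutions starting within $r$ of $\Gamma$ stay within $\epsilon$, and lie within $r/2$ at time $T_1$. For small $\eta\le r$, Grönwall's inequality keeps $p$ within $r/2$ of the exact solution on $[0,T_1]$. Repeat on successive intervals. ∎

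### B.2 The game in high dimension

We realize the factor $\frac14$ in (7) by giving $y$ four copies of $\mathbb R^3$. We also give each player a timer, which steers the opponent towards $\Gamma$ and then switches off. The constants $N,M\ge1$ and $\delta\in(0,1/3)$ are chosen in B.3, independently of $d$.

For $d$ divisible by $81N$, identify the two ambient spaces with
$$\mathbb R^3\otimes\mathbb R^N\otimes\mathbb R^{d/(3N)}\qquad\text{and}\qquad(\mathbb R^3)^{\otimes4}\otimes\mathbb R^N\otimes\mathbb R^{d/(81N)}.$$
The *marginal* of a matrix on some tensor factors is its partial trace over the others. Let $X(x)$ be the marginal of $xx^\top$ on $\mathbb R^3$. Let $Y(y)$ be the average of the four marginals of $yy^\top$ on $\mathbb R^3$. Fix an orthogonal projector of rank $N-1$ on $\mathbb R^N$, and let $\tau_x,\tau_y\in[0,1]$ be its inner products with the two marginals on $\mathbb R^N$. The payoff is
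$$\widehat G=G(X,Y)+M\tau_y\big(1+\operatorname{tr}X_*X\big)-M\tau_x\big(1+\operatorname{tr}Y_*Y\big).$$
This is an even quadratic game, bounded independently of $d$.

Let $\rho_t^i$ be the marginal of a particle on all factors but the last. It is a $k\times k$ matrix, with $k=3N$ or $k=81N$. The entries of $\rho_0^i$ are $2$-Lipschitz functions on the sphere, and $\mathbb E\rho_0^i=I/k$. Outside an event of probability $C_Nn\exp(-c_{N,\delta}d)$, all $2n$ particles therefore satisfy
$$(1-\delta)I\preceq k\rho_0^i\preceq(1+\delta)I. \tag{8}$$

Assume (8), and take any common-rate flow. Reparametrizing time by $\int\gamma$, we may suppose that $\gamma\equiv1$, possibly on a bounded interval.

Up to normalization, all particles of one player solve the same linear equation. Its matrix is a sum of terms that each act on a single tensor factor, and none acts on the last. Hence
$$\rho_t^i=\frac{g_t\rho_0^ig_t^\top}{\operatorname{tr}(g_t\rho_0^ig_t^\top)},$$
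where $g_t$ is a tensor product that does not depend on $i$. For player $y$, its four factors on $\mathbb R^3$ can be taken equal. Define the *reference state* $\rho_t=g_tg_t^\top/\operatorname{tr}(g_tg_t^\top)$. By (8),
$$\frac{1-\delta}{1+\delta}\,\rho_t\preceq\rho_t^i\preceq\frac{1+\delta}{1-\delta}\,\rho_t\qquad\text{for all }t. \tag{9}$$
So the marginal of every particle, and of every mixture of particles, stays within $3\delta$ of the reference state in trace norm.

From now on, $X,Y,\tau_x,\tau_y$ denote the variables of the reference states. They start at $X=Y=I/3$ and $\tau_x=\tau_y=1-1/N$, and they satisfy
$$\begin{aligned}\dot X&=\Phi\big(\mathcal A(\hat Y)+M\hat\tau_yX_*,X\big),&\dot\tau_x&=-4M(1+\operatorname{tr}Y_*\hat Y)\,\tau_x(1-\tau_x),\\\dot Y&=\tfrac14\Phi\big(\mathcal A'(\hat X)+M\hat\tau_xY_*,Y\big),&\dot\tau_y&=-4M(1+\operatorname{tr}X_*\hat X)\,\tau_y(1-\tau_y).\end{aligned}\tag{10}$$
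Hats denote weighted averages over the particles. By (9), they differ from the reference variables by at most $3\delta$, whatever the weights are. The timer equations give
$$\tau_x(t),\ \tau_y(t)\le Ne^{-4Mt}. \tag{11}$$

### B.3 Trapping the particles

Let $\eta$ be given by Lemma 5 for $U=\{s(Y)>1/6\}$.

First consider the *fast system*, obtained from (10) by setting $M=1$ and $\mathcal A=\mathcal A'=0$, and removing the hats. Its solution satisfies
$$X\propto\exp\Big(4X_*\int_0^t\tau_y\Big),\qquad Y\propto\exp\Big(Y_*\int_0^t\tau_x\Big).$$
Thus $Y$ stays on the segment from $I/3$ to $Y_*$, where $s(Y)\ge1/5$. Each timer tends to zero and satisfies $\frac d{dt}\log(1-\tau)\le8\tau$, so $\int_0^\infty\tau\ge\frac18\log N$. Choose $N$ so large that the limit of $(X,Y)$ is within $\eta/4$ of $(X_*,Y_*)$.

In the actual system, the defect of $(X,Y)$ as a solution of (7) is at most $C_1M(\tau_x+\tau_y+\delta)$, for a universal constant $C_1$. Choose $R$ so large that $C_1Ne^{-4R}\le\eta$ and the fast system is within $\eta/2$ of $(X_*,Y_*)$ at time $R$.

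In the time variable $Mt$, system (10) differs from the fast system by $O(1/M+\delta)$. Choose $M$ large and then $\delta$ small. Grönwall's inequality ensures that $s(Y)>1/6$ on $[0,R/M]$, and that $(X,Y)$ is within $\eta$ of $\Gamma$ at time $R/M$.

After that time, by (11), the defect integrates over any unit interval to at most $\frac12C_1Ne^{-4R}+C_1M\delta$. This is at most $\eta$ for small $\delta$. Lemma 5 then gives $s(Y)>1/6$ forever. If also $3\delta\le\frac16-\frac17$, then (9) yields
$$s\big(Y(y_t^i)\big)\ge1/7\qquad\text{for all }i,t. \tag{12}$$

Finally, choose mixed strategies $\nu_x,\nu_y$ with zero timers and rotation-invariant marginals on $\mathbb R^3$, with $s=1$ for $\nu_x$ and $s=1/14$ for $\nu_y$. Let $\mu_x$ be arbitrary, and let $\mu_y$ be carried by visited points. By (12), the mean $\bar s$ of $s(Y(y))$ under $\mu_y$ is at least $1/7$. The timer terms are nonnegative in $\widehat G(\nu_x,\mu_y)$ and nonpositive in $\widehat G(\mu_x,\nu_y)$. By (6),
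$$\widehat G(\nu_x,\mu_y)-\widehat G(\mu_x,\nu_y)\ge\tfrac{25}4(4\bar s-1)+\tfrac{25}4\cdot\tfrac57=25\big(\bar s-\tfrac1{14}\big)>1.$$
Rescaling $-\widehat G$ affinely into $[0,1]$ costs only a constant factor. Taking $c$ small and $d_0$ a large multiple of $81N$ gives the stated probability for (8). ∎

## C Proof of Theorem 3

### C.1 Preliminaries

**Lemma 6.** *Let $\phi$ be entire, with $|\phi|\le1$ on $\{\operatorname{Re}s\ge0\}$, $\phi(0)=1$ and $\phi'(0)=-b\in\mathbb R$. If $s=\sigma|Z|$ with $\sigma>0$, then*
$$\mathbb E\big[-s^{-1}\log|\phi(s)|\big]\le b.$$

*Proof.* Let $w_k$ be the zeros of $\phi$ in the open right half-plane. By the Blaschke factorization and the Herglotz representation of nonnegative harmonic functions [22, Chs. I-II], there are $\beta\ge0$ and a positive measure $\nu$ such that, for $s>0$,
$$-\frac{\log|\phi(s)|}s=\beta+\int_{\mathbb R}\frac{d\nu(v)}{s^2+v^2}+\sum_kq(s,w_k),\qquad q(s,w)=\frac1s\log\Big|\frac{w+s}{w-s}\Big|\ge0.$$
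Letting $s\downarrow0$, Fatou's lemma gives
$$b\ge\beta+\int v^{-2}d\nu(v)+\sum_k2\operatorname{Re}(1/w_k).$$
It therefore suffices to show that $\mathbb E\,q(s,w)\le2\operatorname{Re}(1/w)$ when $\operatorname{Re}w>0$.

By conjugation and Fatou's lemma, we may assume $\operatorname{Im}w>0$. We have $q(s,w)=\int_{-1}^1\operatorname{Re}(w+ts)^{-1}dt$. For $t>0$, the Poisson formula gives $\mathbb E(w+t\sigma Z)^{-1}=(w+it\sigma)^{-1}$. Hence
$$\mathbb E\,q(s,w)=2\int_0^1\frac{\operatorname{Re}w}{|w+it\sigma|^2}\,dt\le\frac{2\operatorname{Re}w}{|w|^2}.\qquad∎$$

Rescale the horizon to $1$, and put $\tau=\gamma T$. Let $(A_t)_{t\le1}$ be any measurable path of symmetric matrices with $0\preceq A_t\preceq I$. Let $b$ be the least eigenvalue of $\int_0^1A_t\,dt$, and $u$ a corresponding unit eigenvector. Let $F(s)$ be the value at time $1$ of the solution of $\dot F=-sA_tF$ started at $I$.

A particle with rate $s/2$ and initial position $x$, descending the potentials $x^\top A_tx$, is the normalized solution of this linear equation. Its average loss is
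$$L_A(s,x)=\int_0^1x_t^\top A_tx_t\,dt=-s^{-1}\log|F(s)x|\in[0,1].$$
Let $\Lambda_s(v)$ denote $-s^{-1}\log|v|$ clipped to $[0,1]$. Then $L_A(s,x)\le\Lambda_s(u^\top F(s)x)$. In Theorem 3, the pairs $(s_i,x_0^i)$ are independent copies of $(s,x)$, where $s=2\tau|Z|$ and $x$ is uniform.

**Lemma 7.** *For every fixed path $A$,*
$$\mathbb E\,\Lambda_s(u^\top F(s)x)\le b+C\tau^{-1}\log d\,\log(2\tau).$$

*Proof.* The function $F$ is entire. Since $A_t\succeq0$, it is a contraction for $\operatorname{Re}s\ge0$. So $\phi(s)=u^\top F(s)u$ satisfies the hypotheses of Lemma 6.

Let $v=F(s)^\top u/|F(s)^\top u|$. Since $|F(s)^\top u|\ge|\phi(s)|$,
$$\Lambda_s(u^\top F(s)x)\le-s^{-1}\log|\phi(s)|+\min\big(1,-s^{-1}\log|v\cdot x|\big).$$
Writing $x$ as a normalized Gaussian vector shows that $\mathbb E_x[-\log|v\cdot x|]\le\frac12\log(4d)$. Let $r=\log(4d)/(4\tau)$. By concavity, the second term has mean at most
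$$\mathbb E\min(1,r/|Z|)=\tfrac2\pi\arctan r+\tfrac r\pi\log(1+r^{-2})\le Cr\log(2\tau).\qquad∎$$

### C.2 A bound uniform over opponents

**Lemma 8.** *Let $\mathcal E$ denote the bracket in Theorem 3. With probability at least $1-\delta/2$, simultaneously for all paths $A$,*
$$\frac1n\sum_iL_A(s_i,x_0^i)\le\lambda_{\min}\Big(\int_0^1A_t\,dt\Big)+C\mathcal E.$$

*Proof.* We may assume $n\ge d\tau$, since otherwise the claim is trivial. Put $R=\tau^{2/3}(n/d)^{1/3}\ge1$ and $m=\lceil8R\rceil$.

Let $p(s,x)$ be the Taylor polynomial of degree $m$ in $s$ of $u^\top F(s)x$. Iterating the integral equation for $F$ gives, for $s>0$,
$$|u^\top F(s)x-p(s,x)|\le\frac{s^{m+1}}{(m+1)!}.$$
The map $\Lambda_s$ is $(e^s/s)$-Lipschitz. Hence, for $0<s\le R$,
$$|\Lambda_s(u^\top F(s)x)-\Lambda_s(p(s,x))|\le e^R(eR/m)^m\le e^{R-m}\le1/R.$$
Define $g_p(s,x)=\Lambda_s(p(s,x))$ for $s\le R$, and $g_p=1$ otherwise. Since $\mathbb P(s>R)\le2\tau/R$,
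$$L_A\le g_p+1/R,\qquad\mathbb Eg_p\le\mathbb E\,\Lambda_s(u^\top F(s)x)+3\tau/R. \tag{13}$$

Whatever $A$ is, $p$ lies in the space of polynomials that are linear in $x$ and have degree at most $m$ in $s$. This space has dimension $d(m+1)$. For each $r\in[0,1)$,
$$\{g_p>r\}=\{s>R\}\cup\{-1<e^{rs}p(s,x)<1\}.$$
Up to union with a fixed set, these are intersections of two half-spaces in a feature space of dimension $d(m+1)$. As $p$ varies, they form a class of VC dimension at most $CdR$.

For a class of VC dimension $v$, the expected supremum of the empirical deviation is at most $C\sqrt{v/n}$ [20, Theorem 8.3.23]. Since $g_p=\int_0^1\mathbf 1_{\{g_p>r\}}dr$,
$$\mathbb E\sup_p\Big|\frac1n\sum_ig_p(s_i,x_0^i)-\mathbb Eg_p\Big|\le C\sqrt{dR/n}.$$
By the bounded differences inequality, the supremum exceeds its mean by more than $\sqrt{\log(2/\delta)/(2n)}$ with probability at most $\delta/2$. Finally, $\sqrt{dR/n}=\tau/R=(d\tau/n)^{1/3}$. Combining these bounds with (13) and Lemma 7 proves the claim. ∎

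### C.3 Convergence of the Nikaido-Isoda error

With probability at least $1-\delta$, Lemma 8 holds for both populations. On this event, fix a game and $\alpha$, and define $A_t$ by $\ell(x,\mu_{y,t})=x^\top A_tx$. This path depends on all the particles, which Lemma 8 allows.

Let $L_i=L_A(s_i,x_0^i)$. In rescaled time, the weight $w^i_{x,t}$ is proportional to $\exp(-\alpha T\int_0^t\ell(x^i,\mu_y))$. For $\alpha>0$, Jensen's inequality gives
$$\int_0^1\ell(\mu_{x,t},\mu_{y,t})\,dt=-\frac1{\alpha T}\log\Big(\frac1n\sum_ie^{-\alpha TL_i}\Big)\le\frac1n\sum_iL_i.$$
For $\alpha=0$, the first and last expressions are equal. Let $\bar\mu_x,\bar\mu_y$ be the time averages. Apply Lemma 8 to player $x$ with loss $\ell$, and to player $y$ with loss $1-\ell$:
$$\sup_y\ell(\bar\mu_x,y)-C\mathcal E\le\int_0^1\ell(\mu_{x,t},\mu_{y,t})\,dt\le\inf_x\ell(x,\bar\mu_y)+C\mathcal E.$$
Thus $\mathrm{NI}_T\le2C\mathcal E$. ∎

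## D Proof of Proposition 1

Let $\hat x=(1,x)/\sqrt2$ and $J=\operatorname{diag}(1,-I_d)$. On the sphere, a polynomial of degree at most two is uniquely of the form $V(x)=x^\top Ax+b\cdot x$ with $A$ symmetric. Associate with it the quadratic form
$$\tilde V(t,u)=2u^\top Au+2t\,b\cdot u=|u|^2\big(V(x)+V(-x)\big)+t|u|\big(V(x)-V(-x)\big),$$
where $x=u/|u|$. The map $V\mapsto\tilde V$ is linear and satisfies $\tilde V(\hat x)=V(x)$. It at most doubles the supremum norm on the unit sphere. Applying it in both variables gives a bilinear form $\mathcal Q$ with $\mathcal Q(\hat x\hat x^\top,\hat y\hat y^\top)=\ell(x,y)$ and $|\mathcal Q|\le4$ on density matrices.

For a unit vector $(\xi_1,\xi_2)\in\mathbb R^{d+1}\times\mathbb R^{d+1}$, set $X=\xi_1\xi_1^\top+\xi_2\xi_2^\top$ and $p=|\xi_1|^2-|\xi_2|^2$. Define $Y$ and $q$ likewise for the second player. The lift is
$$\tilde\ell=\mathcal Q(X,Y)+8q\operatorname{tr}(JX)-8p\operatorname{tr}(JY).$$
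It is an even quadratic game, and $|\tilde\ell|\le20$.

Take a mixed strategy $\tilde\mu_x$ of the lift. Let $X$ now denote its mean matrix, and let $j=\operatorname{tr}(JX)$. Choose a unit eigenvector $v$ of $J$ with $j+|j|\,v^\top Jv=0$, and set $X'=(X+|j|vv^\top)/(1+|j|)$. Then $\operatorname{tr}(JX')=0$, and $|\mathcal Q(X',Y)-\mathcal Q(X,Y)|\le8|j|$ for every density matrix $Y$.

We decompose $X'$ as in [23]. Write $X'=\sum_kv_kv_k^\top$. If the numbers $v_k^\top Jv_k$ are not all zero, two of them have opposite signs. Rotating that pair of vectors preserves the sum and can make one of the two numbers zero. After finitely many steps they all vanish, so each $v_k$ is a multiple of some $\hat x_k$. Hence $X'=\int\hat x\hat x^\top d\mu_x$ for a probability measure $\mu_x$.

In the lift, the second player can choose $Y=\hat y\hat y^\top$ and $q=\pm1$. Therefore
$$\sup\tilde\ell(\tilde\mu_x,\cdot)\ge\sup_y\mathcal Q(X,\hat y\hat y^\top)+8|j|\ge\sup_y\ell(\mu_x,y).$$
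The same construction gives $\mu_y$ with $\inf\tilde\ell(\cdot,\tilde\mu_y)\le\inf_x\ell(x,\mu_y)$. Subtracting the two inequalities proves the proposition. ∎
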